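# Convex optimization with many matrix inequality constraints in matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function of $n$ variables subject to $m$ nonsmooth constraints, each bounding the largest eigenvalue of an affine $d\times d$ matrix function. Random halfspace methods for this problem have sublinear rates, while cutting-plane methods pass through all constraints about $n$ times. We give a method with polylogarithmic dependence on the accuracy that avoids these passes and needs no constraint qualification. For dense data with $d\le n$ it uses $\tilde O(mnd^{2.272}+n^3d^2)$ operations, where the input has size $mnd^2$. For Lyapunov-type inequalities it uses $\tilde O(md^3+d^7)$ operations. The leading term is then the classical cost of checking one candidate solution.

## I. Introduction

Robust and scenario-based control design leads to convex programs with very many linear matrix inequalities [4], [5]. Projection onto even one of them is expensive, which makes them a standard application of random halfspace methods [2], [3]. We study
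$$
f^*=\min_{x\in\mathcal Y}\ f(x)\quad\text{subject to}\quad h_j(x):=\lambda_{\max}(A_j(x))\le0\quad\forall j\in[m].\tag{1}
$$
Here $A_j(x)=A_{j0}+\sum_{i=1}^n x_iA_{ji}$, the matrices $A_{ji}$ are symmetric of order $d$, and $f:\mathbb R^n\to\mathbb R$ and $\mathcal Y$ are convex. Linear and second-order cone constraints are special cases. An *$\varepsilon$-solution* is a point $x\in\mathcal Y$ with $f(x)\le f^*+\varepsilon$ and $\max_jh_j(x)\le\varepsilon$.

Sampling constraints is meant to save repeated passes through the data. We ask whether this saving is possible at high accuracy and without regularity assumptions.

**Related work.** Our starting point is the method SHAM of Singh and Necoara [1], which extends [2], [3]. It projects onto a halfspace approximation of one random constraint, and this approximation need not be built at the point being projected. Its rates are sublinear and depend on a linear regularity constant. Some use of structure is unavoidable: in high dimension, minimizing the maximum of $m$ general Lipschitz convex functions takes $\Omega(m\varepsilon^{-2/3})$ local oracle calls [6].

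Consider now dense data with $d\le n$, so that one pass costs $mnd^2$. Cutting-plane methods [7], [8] and Clarkson's sampling algorithm [9] make about $n$ passes. Barriers of Lee–Sidford type [10], recently extended to matrix inequalities in [11], aim at about $\sqrt n$ iterations. At one pass per iteration, this costs $mn^{3/2}d^2$. The fast semidefinite solvers [12], [13] are formulated for a single matrix inequality, whose order here would be $md$.

For $d=1$, van den Brand, Lee, Sidford and Song [14] obtained $\tilde O(mn+n^3)$, later improved to $\tilde O(mn+n^{2.5})$ [15]. The closest result for nonlinear blocks is due to Liu, Peng, Tang, Weng and Yang [16]. They obtain $\tilde O(mn+n^6\sqrt m)$ for general convex blocks of constant size, with an additional polynomial factor in the block size otherwise.

**Contributions.** We introduce the Stochastic Halfspace and Compression Method (SHCM). Its complexity bound, Theorem 4.6, has the following consequences.

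(i) For dense data with $d\le n$, an $\varepsilon$-solution is found in
$$
\tilde O\big(mn\,d^{\,3-1/(\omega-1)}+n^3d^2\big)
$$
operations and $\tilde O(n)$ oracle calls for $f$ and $\mathcal Y$, where $\omega$ is the matrix multiplication exponent. Up to logarithms, the leading term is at most $mnd^\omega$, the cost of rescaling the data once. It equals the cost of at most $d^{0.272}$ passes, however large $n$ is.

(ii) For Lyapunov-type inequalities in $d\times d$ matrix variables, the cost is $\tilde O(md^3+d^7)$, without fast matrix multiplication.

(iii) For blocks of constant order, the cost is $\tilde O(mn+n^3)$. This is nearly linear once $m\ge n^2$, compared with $m\ge n^{10}$ in [16].

The main idea is to verify only *sums* of cutting-plane proposals. Sampling ensures that each proposal satisfies almost all constraints, so the accumulated slack matrices are almost monotone. A log-determinant argument bounds their total growth in trace. An increment with small trace can then be tested on a small random compression of the constraint.

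Several ingredients come from earlier work. Testing proposals on fresh samples appears in [19], and increasing the weights of violated constraints in [9]. Dyadic monitoring with sketches, followed by exact verification, comes from [14]. The compression test is that of Needell, Swartworth and Woodruff [17], for which we prove the variant we need. The outer loop is in the spirit of rescaling methods [20].

**Content.** Section II states the assumptions and tools, and Section III the method. Section IV contains the analysis and Section V its applications. Proofs of the lemmas are in the Appendix.

## II. Notations and key assumptions

We count real arithmetic operations, comparisons, square roots, and uniform or Gaussian random draws. Fix $\omega\in(2,3]$ such that two matrices of order $d$ can be multiplied in $O(d^\omega)$ operations. At this cost, recursive Cholesky factorization of a symmetric $M$ either shows that $M\succ0$ or finds $e\ne0$ with $e^TMe\le0$.

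We identify $y\in\mathbb R^n$ with $(1,y)\in\mathbb R^{n+1}$. For $v=(v_0,\dots,v_n)$, put
$$
A_j(v)=\sum_{i=0}^nv_iA_{ji},\qquad S_j(v)=\frac\varepsilon2v_0I-A_j(v).
$$
Constraint $j$ is *violated* at $y$ if $S_j(y)\not\succ0$. In that case, a vector $e\neq0$ with $e^TS_j(y)e\le0$ gives the *halfspace approximation* $e^TS_j(x)e>0$.

**Assumption 2.1.** Problem (1) is feasible. The set $\mathcal Y$ is closed, contains a ball of radius $r$, and lies in the ball of radius $R$ about the origin. On $\mathcal Y$ we have $|f(x)|\le B$ and $\|A_j(x)\|\le B$ for all $j$, in the operator norm. The numbers $r,R,B$ are known, and $0<\varepsilon\le B$. In $w_0$ operations, an oracle either separates a given $y$ from $\mathcal Y$, or confirms $y\in\mathcal Y$ and returns $f(y)$ and a subgradient $f'(y)$.

The feasible set of (1) may have empty interior. The notation $\tilde O$ hides powers of logarithms of $m,n,d,R/r$ and $B/\varepsilon$.

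**Assumption 2.2.** There are numbers $w\ge n+d^\omega$ and $\kappa\ge w+nd$ such that, for every $j$:

(i) Given $v$ and a matrix $M$, both $A_j(v)$ and $(\operatorname{tr}(A_{ji}M))_{i=0}^n$ can be computed in $O(w)$ operations.

(ii) Given $U\in\mathbb R^{d\times s}$ with $s\le d$, after $O(\kappa)$ preprocessing operations, $U^TA_j(v)U$ can be computed for any $v$ in $O(\kappa s/d)$ operations.

This assumption only names two costs, which we compute in Section V.

We use two published results. The first is the cutting-plane theorem of [8], with its expected cost truncated by Markov's inequality.

**Lemma 2.3 ([8]).** Let $0<\rho<R$ and $\delta\in(0,1)$. There is a randomized procedure that proposes at most $N$ points of $\mathbb R^n$. After each proposal it receives a *cut*, that is, an adaptively chosen affine inequality that fails at the proposal. With probability at least $1-\delta$, when it stops, no ball of radius $\rho$ inside $\{\|x\|\le R\}$ satisfies all the cuts. Up to powers of $\log(2nR/\rho)$, we have $N=O(n/\delta)$ and the procedure uses $O(n^3/\delta)$ operations.

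The second is the computation of $\ell_1$ Lewis weights up to a constant factor.

**Lemma 2.4 ([18]).** Given linear forms $t_1,\dots,t_m$ on $\mathbb R^{n+1}$, one can compute positive numbers $\sigma_j$ in $\tilde O((mn+n^3)\log(2/\delta))$ operations such that, with probability at least $1-\delta$,
$$
\sigma:=\sum_j\sigma_j=O(n),\qquad |t_j(v)|\le\sigma_j\sum_i|t_i(v)|\quad\forall j,v.
$$

The next lemma shows that the trace determines how large a compression must be to reveal a negative eigenvalue. The guarantee in [17] is stated with the nuclear norm. We need the trace because it is a linear function of the variables.

**Lemma 2.5.** Let $M$ be symmetric with $\lambda_{\min}(M)\le-\gamma<0$. Let $\Gamma\in\mathbb R^{d\times s}$ have independent standard Gaussian entries, where $s\ge1+(\operatorname{tr}M)_+/\gamma$. Then
$$
\mathbb P(\Gamma^TM\Gamma\not\succ0)\ge1/60.
$$

*Proof.* See Appendix.

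## III. Algorithm

SHCM works in stages, at a fixed objective level $\ell$. Its state is a pair $(z,u)\in\mathbb R^{n+1}\times(0,\infty)$ such that
$$
Z_j:=2BI+S_j(z)\succ0\qquad\forall j\in[m].\tag{2}
$$
The vector $z$ is a weighted sum of earlier proposals, with total weight $z_0$. When $z_0$ is large, (2) says that their average is almost feasible.

At the start of a stage we factor $Z_j=L_jL_j^T$ and define
$$
M_j(v)=uL_j^{-1}S_j(v)L_j^{-T},\qquad t_j(v)=\frac{\operatorname{tr}M_j(v)}{md}.
$$
The stage builds vectors $v^0=0,v^1,v^2,\dots$. Associated with them are
$$
P_j^k=I+M_j(v^k),\qquad g_j^k(v)=\frac{\operatorname{tr}\big((P_j^k)^{-1}M_j(v)\big)}{md}.
$$
The matrices $P_j^k$ are formed only for sampled indices $j$.

Let $E=\lceil\log_2(40B^2/\varepsilon^2)\rceil$. Let $J=O(E^2)$ bound the total number of stages in Algorithm 2 below. Set $\delta=1/(12J)$ and $\rho=\varepsilon r/(8B)$, and take $N=\tilde O(n)$ from Lemma 2.3. The other parameters are
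$$
Q=101N,\quad H=1+\lceil\log_2Q\rceil,\quad \beta=\frac1N,\quad\gamma=\frac1{16H^2},\quad\eta=\frac1{4Q}.
$$
The sample size is $b=\lceil C(Q+n)\log(Q/\delta)\rceil=\tilde O(n)$, for a sufficiently large absolute constant $C$. We also define
$$
\mathcal F(v)=\{j: M_j(v)+\gamma I\not\succ0\}.
$$
Lemma 4.5 will compute this set without visiting every constraint.

Each constraint has a counter $c_j$. It is called *watched* once $c_j\ge H^2$. Its weight and sampling probability are
$$
q_j=(1+1/H)^{c_j},\qquad p_j=\frac{\sigma_j}{2\sigma}+\frac{q_j}{2\sum_iq_i}.
$$

**Algorithm 1 (one stage of SHCM).**

Given $\ell$ and $(z,u)$, set $k=0$, $v^0=0$ and all $c_j=0$. Compute the $\sigma_j$ by Lemma 2.4, and start the procedure of Lemma 2.3. Repeat the iteration below until that procedure stops, but at most $Q$ times. Here $y$ is its current proposal. Issuing a cut ends the iteration.

1. If $y\notin\mathcal Y$, cut with a separating inequality. Otherwise, if $f(y)>\ell$, cut with $f(y)+\langle f'(y),x-y\rangle\le\ell$.
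2. Draw fresh independent indices $j_1,\dots,j_b$ from $p$. If a drawn or watched constraint is violated at $y$, cut with its halfspace approximation.
3. Form
$$
\hat t=\frac1b\sum_{a=1}^b\frac{t_{j_a}}{p_{j_a}},\qquad \hat g=\frac1b\sum_{a=1}^b\frac{g^k_{j_a}}{p_{j_a}}.
$$
If $\hat t(y)>2$, cut with $\hat t(x)\le2$. Otherwise, if $\hat g(y)<1/8$, cut with $\hat g(x)\ge1/8$.
4. If $\mathcal F(\beta(1,y))$ is nonempty, its smallest index is violated at $y$. Cut with the halfspace approximation of that constraint.
5. *Accept*: increase $k$ by one and set $v^k=v^{k-1}+\beta(1,y)$. For every $i\ge1$ such that $2^i$ divides $k$, add one to $c_j$ for all $j\in\mathcal F(v^k-v^{k-2^i})$. Keep $y$ for the next iteration.

Return $(z+uv^k,\,2u)$.

**Algorithm 2 (SHCM).**

A *run at level $\ell$* starts from $(z,u)=(0,1)$ and performs $E$ stages. It *succeeds* if the final state has $z_0\ge4B/\varepsilon$, and it then outputs $(z_1,\dots,z_n)/z_0$.

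First make a run at level $2B$. Then bisect $[-B,2B]$, moving the upper endpoint after a success and the lower endpoint after a failure. Stop when the length is at most $\varepsilon/2$. Return the output of the last successful run.

## IV. Convergence analysis of SHCM

We first analyze one stage, assuming that the sets $\mathcal F(v)$ are computed exactly. Probabilities are conditional on everything preceding the stage.

We begin by fixing a comparison point. Let $x^*$ solve (1), let $x^\circ$ be the center of a ball of radius $r$ in $\mathcal Y$, and put
$$
\theta=\frac{\varepsilon}{4B},\qquad y^*=(1-\theta)x^*+\theta x^\circ.
$$
By convexity, every $x$ within distance $\theta r=2\rho$ of $y^*$ satisfies
$$
x\in\mathcal Y,\qquad f(x)\le f^*+\varepsilon/2,\qquad S_j(x)\succeq(\varepsilon/4)I.\tag{3}
$$
Let $\mathcal B$ be the ball of radius $\rho$ about $y^*$. Applying (3) to the points $y^*\pm2(x-y^*)$ gives
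$$
\tfrac12S_j(y^*)\preceq S_j(x)\preceq\tfrac32S_j(y^*)\qquad\forall x\in\mathcal B.\tag{4}
$$

The first lemma holds for every outcome of the sampling. It shows that the accumulated slacks are almost monotone.

**Lemma 4.1.** For all $j$ and all $0\le a\le k$,
$$
M_j(v^k-v^a)\succeq-\tfrac14I.
$$
Consequently, $P_j^k\succeq\frac34I$ and $P_j^k\succeq\frac23P_j^a$.

*Proof.* See Appendix.

Since $2BI+S_j(z+uv^k)=L_jP_j^kL_j^T$, each stage preserves (2). Now define
$$
T(v)=\sum_j|t_j(v)|,\qquad G_k(x)=\sum_{j:\,S_j(x)\succ0}g_j^k(x).
$$

**Lemma 4.2.** With probability at least $1-2\delta$, every iteration that reaches step 3 satisfies
$$
\sum_{j\text{ violated at }y}q_j\le\eta\sum_jq_j\tag{5}
$$
and, for both $x=y$ and $x=y^*$,
$$
|\hat t(x)-T(x)|\le\frac{T(x)}{100},\qquad|\hat g(x)-G_k(x)|\le\frac{T(x)}{100}.\tag{6}
$$

*Proof.* See Appendix.

On this event, every iteration that reaches step 4 has
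$$
T(y)\le\tfrac52,\qquad G_k(y)\ge\tfrac18-\tfrac1{40}=\tfrac1{10}.\tag{7}
$$

**Lemma 4.3.** On the event of Lemma 4.2, we have $\sum_jq_j\le2m$ throughout the stage. Hence at most $2m/Q$ constraints are watched. Moreover, at most $2\eta m$ constraints are violated in any iteration that reaches step 3.

*Proof.* See Appendix.

The main recurrence concerns the quantity
$$
\Psi(z,u)=\frac{u}{md}\sum_j\operatorname{tr}\big((2BI+S_j(z))^{-1}S_j(y^*)\big).
$$
It says that $u$ can be doubled while $\Psi$ stays bounded.

**Theorem 4.4.** Suppose that $\ell\ge f^*+\varepsilon/2$ and $\Psi(z,u)\le1$. On the events of Lemmas 2.3 and 4.2, the output $(z^+,2u)$ of Algorithm 1 satisfies $\Psi(z^+,2u)\le1$.

*Proof.* We first show that the limit of $Q$ iterations does not interrupt the cutting-plane procedure. Put
$$
\Phi_k=\frac1{md}\sum_j\ln\det P_j^k,\qquad\Phi_0=0.
$$
Consider the $k$th acceptance, with proposal $y$. If $j$ is not violated at $y$, concavity of $\ln\det$ gives
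$$
\ln\det P_j^k-\ln\det P_j^{k-1}\ge\beta\operatorname{tr}\big((P_j^k)^{-1}M_j(y)\big).
$$
If $j$ is violated, Lemma 4.1 bounds the same difference below by $-d\ln(3/2)\ge-d/2$. By Lemma 4.3 there are at most $2\eta m$ such indices. Thus
$$
\Phi_k-\Phi_{k-1}\ge\beta G_k(y)-\eta,\qquad G_k(y)\ge0.\tag{8}
$$

Suppose that $K=100N$ acceptances occur. At most $N$ of the first $K-1$ are immediately followed by a cut. So at least $98N$ of them are immediately followed by another acceptance of the same $y$. For each of these, (7) applied to the following iteration gives $G_k(y)\ge1/10$. Summing (8), we obtain
$$
\Phi_K\ge\frac{98N\beta}{10}-\eta K>9.
$$
On the other hand, Jensen's inequality applied to all $md$ eigenvalues, together with (7), gives
$$
\Phi_K\le\ln\Big(1+\sum_jt_j(v^K)\Big)\le\ln\big(1+\tfrac52\beta K\big)=\ln251<6.
$$
This is a contradiction. Hence there are fewer than $100N$ acceptances and at most $N$ cuts, and the cutting-plane procedure runs until it stops.

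By Lemma 2.3, some cut fails at some point $x\in\mathcal B$. By (3), this cut does not come from steps 1, 2 or 4. Since $T(y^*)=\Psi(z,u)\le1$, relations (4) and (6) give $\hat t(x)\le\frac32\cdot1.01<2$ in every execution of step 3. The failing cut is therefore of the form $\hat g\ge1/8$.

Let $a$ be the number of acceptances before that cut. By (4) and (6),
$$
G_a(y^*)\le\hat g(y^*)+0.01\le2\hat g(x)+0.01<0.26.
$$
Let $k$ be the final number of acceptances. Lemma 4.1 gives $(P_j^k)^{-1}\preceq\frac32(P_j^a)^{-1}$. Since every $M_j(y^*)$ is positive definite,
$$
\Psi(z^+,2u)=2G_k(y^*)\le3G_a(y^*)<1.\qquad\blacksquare
$$

### A. Cost of finding the violated constraints

Let $\nu(v)$ be the number of indices $j$ with $M_j(v)\not\succ0$. The next lemma charges a full evaluation to each of these. Every other constraint is charged in proportion to its trace.

**Lemma 4.5.** There is a randomized data structure, built in $\tilde O(m\kappa)$ operations, with the following property. Fix any list of at most $2Q$ vectors, independent of the randomness of the structure. With probability at least $1-\delta$, it computes $\mathcal F(v)$ exactly for every $v$ in the list, using
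$$
\tilde O\big(n+\kappa\,\nu(v)+\kappa\,m\,T(v)\big)
$$
operations for $v$.

*Proof.* See Appendix.

### B. Total complexity

**Theorem 4.6.** Under Assumptions 2.1 and 2.2, with probability at least $2/3$, SHCM returns an $\varepsilon$-solution of (1) in
$$
\tilde O\big(m\kappa+n^2w+nw_0\big)
$$
operations.

*Proof.* In each stage we build a new copy of the structure of Lemma 4.5.

*Independence.* Consider the ideal stage, in which every $\mathcal F(v)$ is computed exactly. It requests at most $Q$ sets in step 4 and at most $Q$ in step 5. These requests are independent of the randomness of the structure, so Lemma 4.5 applies to them. On its event, induction over the requests shows that the implemented stage coincides with the ideal one. The events of Lemmas 2.3, 4.2 and 4.5 thus hold in all stages with probability at least $1-4\delta J=2/3$. Assume that they do.

*Correctness.* Throughout a run, $z$ is a nonnegative combination of vectors $(1,y)$ with $y\in\mathcal Y$ and $f(y)\le\ell$. So the output $x$ of a successful run lies in $\mathcal Y$ and has $f(x)\le\ell$. By (2),
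$$
A_j(x)\prec\Big(\frac\varepsilon2+\frac{2B}{z_0}\Big)I\preceq\varepsilon I\qquad\forall j.
$$

Next, let $\ell\ge f^*+\varepsilon/2$. Since $S_j\preceq2BI$ on $\mathcal Y$, we have $\Psi(0,1)\le1$. By Theorem 4.4, the final state has $\Psi(z,2^E)\le1$. Also $Z_j\preceq2B(1+z_0)I$, so (3) gives
$$
1\ge\Psi(z,2^E)\ge\frac{2^E\varepsilon}{8B(1+z_0)}.
$$
Therefore $1+z_0\ge5B/\varepsilon$, and the run succeeds. It follows that the lower endpoint of the bisection is always below $f^*+\varepsilon/2$. The final upper endpoint is then below $f^*+\varepsilon$, as required.

*Cost of a stage.* The factorizations, the forms $t_j$, the Lewis weights, the data structure and the cutting-plane procedure cost $\tilde O(m\kappa+n^3)$ in total.

Apart from computing the sets $\mathcal F$, an iteration makes one oracle call and draws its sample in $\tilde O(m+b)$ operations. It also spends $O(w)$ on its cut and on each drawn or watched constraint. By Lemma 4.3, all $Q$ iterations cost
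$$
\tilde O\big(Q\,[\,w_0+m+(b+m/Q)w\,]\big)=\tilde O(nw_0+mw+n^2w).
$$

Finally, each requested vector $v$ is a sum of some number $a$ of terms $\beta(1,y)$, all from iterations that reached step 4. If $j$ is violated at none of these proposals, then $M_j(v)\succ0$. Lemma 4.3 and (7) therefore give
$$
\nu(v)\le2\eta ma,\qquad T(v)\le\tfrac52\beta a.
$$
By Lemma 4.5, this request costs $\tilde O(n+am\kappa/N)$. Each iteration contributes a term to at most $H$ requests, so the values of $a$ sum to at most $QH$. All requests together cost $\tilde O(n^2+m\kappa)$.

There are $\tilde O(1)$ stages and $n^3\le n^2w$, which proves the bound. $\blacksquare$

To reduce the failure probability to $\delta_0$, make $O(\log(1/\delta_0))$ independent executions, each stopped at the operation bound. Check their outputs by one pass each, and keep the best $\varepsilon$-feasible one.

If the regularity condition $\operatorname{dist}(x,\mathcal X)\le c\max_j(h_j(x))_+$ of [1] holds for the feasible set $\mathcal X$, the output is within distance $c\varepsilon$ of $\mathcal X$. For a prescribed distance, $c$ thus enters the cost only through logarithms.

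## V. Applications

We omit the term $\tilde O(nw_0)$ from the bounds below.

**Corollary 5.1 (dense data).** Let $d\le n$. Under Assumption 2.1, with probability at least $2/3$, an $\varepsilon$-solution of (1) is found in
$$
\tilde O\big(mn\,d^{\,3-1/(\omega-1)}+n^3d^2\big)
$$
operations.

*Proof.* We can take $w=O(nd^2)$. Put $s_0=d^{1/(\omega-1)}$ and take $\kappa$ of order $nd^3/s_0$.

If $s\le s_0$, precompute all the matrices $U^TA_{ji}U$. Multiplication in blocks of order $s$ costs $O(nd^2s^{\omega-2})=O(\kappa)$. Each later evaluation costs $O(ns^2)=O(\kappa s/d)$.

If $s>s_0$, form $A_j(v)$ and multiply by $U$ on both sides. This costs $O(nd^2)=O(\kappa s/d)$.

So Assumption 2.2 holds and Theorem 4.6 applies. $\blacksquare$

The exponent of $d$ is $2.5$ with classical multiplication and below $2.272$ with $\omega=2.372$ [21]. The recently announced bound $\omega\le9/4$ [22] would lower it to $2.2+o(1)$. If the matrix multiplication exponent is $2$, the leading term is almost linear in the input size.

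**Corollary 5.2 (Lyapunov-type inequalities).** Let the variable be a symmetric matrix $X$ of order $d$, and let
$$
A_j(X)=A_{j0}+\sum_{i=1}^{O(1)}\big(C_{ji}XD_{ji}+D_{ji}^TXC_{ji}^T\big),\qquad C_{ji},D_{ji}\in\mathbb R^{d\times d}.
$$
Under Assumption 2.1, with probability at least $2/3$, an $\varepsilon$-solution is found in $\tilde O(md^3+d^7)$ operations, using classical matrix multiplication.

*Proof.* Here $n=d(d+1)/2$ and $w=O(d^3)$. Given $U$, precompute $U^TA_{j0}U$, $U^TC_{ji}$ and $D_{ji}U$ in $O(d^3)$ operations. A compressed evaluation then costs $O(sd^2)$. Hence $\kappa=O(d^3)$, and Theorem 4.6 applies. $\blacksquare$

This covers the search for a common quadratic Lyapunov function of $m$ linear systems, with $X$ in a bounded set $\mathcal Y$. With classical arithmetic, checking one candidate takes order $md^3$ operations, and a cutting-plane method takes $\tilde O(md^5+d^6)$.

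The results have limits. They improve on cutting planes only when $m$ exceeds $n$, so they give nothing new for a single large matrix inequality. For $d=1$ they recover the bound of [14], but not the smaller additive term of [15]. The bounds count exact arithmetic operations. We have not analyzed bit complexity or run numerical experiments.

## Appendix

**(1) Proof of Lemma 2.5.** Let $e$ be a unit eigenvector of $M$ with eigenvalue $-\lambda\le-\gamma$. Put $\zeta=\Gamma^Te$ and $a=\zeta/\|\zeta\|$. The matrix $(I-ee^T)\Gamma$ is independent of $\zeta$. Hence $\Gamma a=\|\zeta\|e+\xi$, where $\xi$ is standard Gaussian on $e^\perp$ and independent of $\zeta$. It follows that
$$
V:=a^T\Gamma^TM\Gamma a=-\lambda\|\zeta\|^2+\xi^TM\xi,\qquad \mathbb EV=\operatorname{tr}M-\lambda(s-1)\le0.
$$

The variable $W=V-\mathbb EV$ has the form $\sum_i\alpha_i(\chi_i^2-1)$, with independent standard Gaussians $\chi_i$. Thus $\mathbb EW^2=2\sum_i\alpha_i^2>0$ and
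$$
\mathbb EW^4=3(\mathbb EW^2)^2+48\sum_i\alpha_i^4\le15(\mathbb EW^2)^2.
$$
Hölder's inequality gives $(\mathbb E|W|)^2\ge(\mathbb EW^2)^3/\mathbb EW^4\ge\mathbb EW^2/15$. Since $\mathbb EW=0$, the Cauchy–Schwarz inequality gives
$$
\tfrac14(\mathbb E|W|)^2=\big(\mathbb E(-W)_+\big)^2\le\mathbb EW^2\;\mathbb P(W<0).
$$
Hence $\mathbb P(V<0)\ge\mathbb P(W<0)\ge1/60$. $\blacksquare$

**(2) Proof of Lemma 4.1.** Fix $j$. Once $j$ is watched, step 2 ensures that every later accepted increment of $P_j$ is positive definite. It therefore suffices to treat intervals $(a,k]$ such that $j$ was not watched just before the $k$th acceptance. Just after that acceptance, $c_j\le H^2+H\le2H^2$.

Call an interval $(h-2^i,h]$ *dyadic* if $2^i$ divides $h$. Call it *flagged* if $j\in\mathcal F(v^h-v^{h-2^i})$. By step 4, no interval of length one is flagged. By step 5, at most $2H^2$ dyadic intervals ending by time $k$ are flagged.

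Split $(a,k]$ into at most $2H$ dyadic intervals. Replace any flagged interval by its two halves, and repeat until none is flagged. Each replacement adds one interval, so at most $2H+2H^2\le4H^2$ remain. Each of them contributes a matrix $\succ-\gamma I$. Their sum is $\succeq-4H^2\gamma I=-\frac14I$.

Taking $a=0$ gives $P_j^k\succeq\frac34I$. Then $P_j^k\succeq P_j^a-\frac14I\succeq\frac23P_j^a$. $\blacksquare$

**(3) Proof of Lemma 4.2.** Assume the conclusion of Lemma 2.4, which fails with probability at most $\delta$. Condition on the history before one execution of step 2. This fixes $y$, $k$ and $p$.

If (5) is false, each draw is violated with probability more than $\eta/2$. The iteration then reaches step 3 with probability at most $e^{-b\eta/2}$.

Now fix $x\in\{y,y^*\}$. For $j$ drawn from $p$, consider the random variables
$$
\frac{|t_j(x)|}{p_j}\qquad\text{and}\qquad\frac{g_j^k(x)\,\mathbf 1\{S_j(x)\succ0\}}{p_j}.
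$$
Their means are $T(x)$ and $G_k(x)$. By Lemma 4.1, $0\le g_j^k(x)\le2t_j(x)$ whenever $S_j(x)\succ0$. Since $p_j\ge\sigma_j/(2\sigma)$, both variables lie in $[0,4\sigma T(x)]$. Their means are at most $2T(x)$, so their variances are at most $8\sigma T(x)^2$. By Bernstein's inequality, their sample averages are within $T(x)/100$ of their means, except with probability $4e^{-\Omega(b/\sigma)}$.

If the iteration reaches step 3, no drawn constraint is violated at $y$. No constraint is violated at $y^*$. The two sample averages then equal $\hat t(x)$ and $\hat g(x)$. By the choice of $b$, a union bound over $Q$ iterations adds at most $\delta$ to the failure probability. $\blacksquare$

**(4) Proof of Lemma 4.3.** Fix $j$, and let $k_1<k_2<\cdots$ be the acceptances at which it is violated. A flagged interval must contain one of these, because all other increments are positive definite. In particular, $q_j=1$ before $k_1$.

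A flagged interval that ends in $[k_i,k_{i+1})$ must contain $k_i$. The same holds after the last violation. At most $H$ dyadic intervals contain $k_i$. So during this period $q_j$ grows by a factor of at most $(1+1/H)^H<3$. Its increase is therefore at most twice its value just before acceptance $k_i$.

Let $\Omega_k$ be the total weight after $k$ acceptances. Summing these charges and using (5), we get
$$
\Omega_k\le m+2\eta\sum_{i=0}^{k-1}\Omega_i.
$$
By induction, $\Omega_k\le m(1+2\eta)^k\le me^{1/2}\le2m$.

A watched constraint has weight at least $2^H\ge Q$, so there are at most $2m/Q$ of them. Every weight is at least one, so (5) gives the last claim. $\blacksquare$

**(5) Proof of Lemma 4.5.** Let $b_0=\lceil C'\log(mQ/\delta)\rceil$, for a sufficiently large absolute constant $C'$.

*Preprocessing.* For each $j$ and each $a\in[b_0]$, draw a standard Gaussian matrix $\Xi_{ja}\in\mathbb R^{d\times d}$. Compute the coefficients of the linear form $v\mapsto\operatorname{tr}(\Xi_{ja}M_j(v))$. Build a balanced binary tree with leaves $[m]$. At a node with leaf set $\mathcal I$, store the forms
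$$
\xi_{\mathcal I,a}(v)=\sum_{j\in\mathcal I}\operatorname{tr}(\Xi_{ja}M_j(v)),\qquad a\in[b_0].
$$
Next, for each $j$ and each power of two $s\le d$, draw $b_0$ standard Gaussian matrices $\Gamma\in\mathbb R^{d\times s}$. Preprocess each $U=L_j^{-T}\Gamma$ by Assumption 2.2(ii), and store $U^TU$. Then $\Gamma^TM_j(v)\Gamma$ can be formed and tested for definiteness in $O(\kappa s/d)$ operations, since $s^\omega\le\kappa s/d$. All this preprocessing costs $\tilde O(m\kappa)$.

*Query.* A node *passes* if $b_0^{-1}\sum_a\xi_{\mathcal I,a}(v)^2\ge\gamma^2/2$. Start at the root and visit the children of every passing node.

At a passing leaf $j$, compute $\tau_j=\operatorname{tr}M_j(v)$ from the stored form $t_j$. Let $s$ be the least power of two with $s\ge1+(\tau_j)_+/\gamma$. If $s\le d$ and all $b_0$ compressions of order $s$ are positive definite, discard $j$. Otherwise evaluate $M_j(v)$ and decide exactly whether $j\in\mathcal F(v)$.

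*Correctness.* For a fixed $v$ and a fixed node, the values $\xi_{\mathcal I,a}(v)$ are independent centered Gaussians with variance
$$
F_{\mathcal I}=\sum_{j\in\mathcal I}\|M_j(v)\|_F^2.
$$
By the chi-square tail bound, with probability at least $1-\delta/2$ their mean square lies in $[\frac12F_{\mathcal I},\frac32F_{\mathcal I}]$ for all nodes and all listed vectors.

If $j\in\mathcal F(v)$, then $\|M_j(v)\|_F\ge\gamma$. So leaf $j$ and all its ancestors pass. By Lemma 2.5, its compressions are all positive definite with probability at most $(59/60)^{b_0}$. By a union bound, no such index is discarded, except with probability $\delta/2$. Every reported index is verified exactly, so the output is $\mathcal F(v)$.

*Cost.* Call $j$ *positive* if $M_j(v)\succ0$. Positive indices satisfy
$$
\|M_j(v)\|_F\le\tau_j,\qquad\sum_{j\text{ positive}}\tau_j\le md\,T(v).
$$
A passing node has $F_{\mathcal I}\ge\gamma^2/3$. So either it contains an index that is not positive, or $\sum_{j\in\mathcal I}\tau_j\ge\gamma/2$. Each level of the tree therefore has at most $\nu(v)+2md\,T(v)/\gamma$ passing nodes. A visit costs $\tilde O(n)$. Since $nd\le\kappa$ and $1/\gamma=\tilde O(1)$, the traversal meets the stated bound.

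A passing leaf that is not positive costs $\tilde O(\kappa)$. At a positive passing leaf we have $\tau_j\ge\gamma/2$, and hence $s\le6\tau_j/\gamma$. If $s\le d$, all its compressions are positive definite almost surely, so it is discarded at cost $\tilde O(\kappa s/d)$. If $s>d$, its direct evaluation costs $O(w)=O(\kappa s/d)$. The positive leaves therefore cost $\tilde O(\kappa mT(v))$ in total. $\blacksquare$

## References

[1] N. K. Singh and I. Necoara, "Stochastic halfspace approximation method for convex optimization with nonsmooth functional constraints," arXiv:2412.02338, 2024.

[2] A. Nedić, "Random algorithms for convex minimization problems," *Mathematical Programming*, vol. 129, 2011.

[3] B. T. Polyak, "Random algorithms for solving convex inequalities," *Studies in Computational Mathematics*, vol. 8, 2001.

[4] G. Calafiore and B. T. Polyak, "Stochastic algorithms for exact and approximate feasibility of robust LMIs," *IEEE Transactions on Automatic Control*, vol. 46, 2001.

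[5] G. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Transactions on Automatic Control*, vol. 51, 2006.

[6] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Thinking inside the ball: near-optimal minimization of the maximal loss," *COLT*, 2021.

[7] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Mathematical Programming*, vol. 73, 1996.

[8] Y. T. Lee, A. Sidford and S. C. Wong, "A faster cutting plane method and its implications for combinatorial and convex optimization," *FOCS*, 2015.

[9] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, 1995.

[10] Y. T. Lee and A. Sidford, "Solving linear programs with sqrt(rank) linear system solves," arXiv:1910.08033, 2019.

[11] Z. Song and R. Zhang, "A matrix Lee–Sidford barrier and faster semidefinite programming," arXiv:2611.30757, 2026.

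[12] B. Huang, S. Jiang, Z. Song, R. Tao and R. Zhang, "Solving SDP faster: a robust IPM framework and efficient implementation," *FOCS*, 2022.

[13] "Semidefinite programming faster than $n^{3.5}$," arXiv:2612.33657, 2026.

[14] J. van den Brand, Y. T. Lee, A. Sidford and Z. Song, "Solving tall dense linear programs in nearly linear time," *STOC*, 2020.

[15] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, "Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances," *STOC*, 2021.

[16] Y. P. Liu, R. Peng, C. Tang, A. Weng and J. Yang, "Adaptive matrix sparsification and applications to empirical risk minimization," arXiv:2512.02003, 2025.

[17] D. Needell, W. Swartworth and D. P. Woodruff, "Testing positive semidefiniteness using linear measurements," *FOCS*, 2022.

[18] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," *STOC*, 2015.

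[19] G. Calafiore and F. Dabbene, "A probabilistic analytic center cutting plane method for feasibility of uncertain LMIs," *Automatica*, vol. 43, 2007.

[20] J. Peña and N. Soheili, "Solving conic systems via projection and rescaling," *Mathematical Programming*, vol. 166, 2017.

[21] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, "More asymmetry yields faster matrix multiplication," *SODA*, 2025.

[22] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, 2026.
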